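# A multilevel relaxed gradient based iterative algorithm for coupled conjugate and transpose Sylvester matrix equations, with a rate set by an averaged condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Cui, Huang and Wu analysed the relaxed gradient based iterative (RGI) algorithm for generalized coupled complex conjugate and transpose Sylvester matrix equations. Its step size and its rate depend on the largest singular value of the coefficient operator. We replace its scalar relaxation factors by a deterministic multilevel relaxation operator. For a fixed number of equations and unknowns of size at most $n$, one step still costs $O(n^3)$ operations in exact arithmetic, after a setup using factorizations of order $O(n)$. We give the necessary and sufficient condition for convergence to a least squares solution, with no solvability assumption. It holds for every step size in $(0,2]$. In the rate, the largest singular value is replaced, up to a constant, by a mean of the singular values of any fixed order greater than one, and about $n/\log n$ of the largest ones may be left out. Under a mild rank condition, explicit relaxation factors optimize this bound up to a constant. On a family of equations, the number of steps needed for a given accuracy is independent of $n$, whereas RGI and its momentum and conjugate gradient accelerations need $\Omega(n/\log n)$ steps.

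**Keywords.** Coupled conjugate and transpose Sylvester matrix equations; relaxed gradient based iterative algorithm; multilevel preconditioning; averaged condition number.

## 1. Introduction

Coupled Sylvester matrix equations arise in control theory and model reduction. Their vectorized form is large, so they are usually solved by iteration. This paper concerns the system

$$
\sum_{l=1}^q\big(A_{il}Y_lB_{il}+C_{il}\overline{Y_l}D_{il}+E_{il}Y_l^TF_{il}+G_{il}Y_l^HH_{il}\big)=M_i,\qquad i=1,\dots,p, \tag{1}
$$

with unknowns $Y_l\in\mathbb C^{r_l\times s_l}$. All matrices have at most $n\ge2$ rows and columns. We write (1) as $\mathcal LY=M$, where $\mathcal L$ is a real linear operator, assumed to be nonzero.

The gradient based iteration of Ding and Chen [2] was extended to conjugate terms in [3], to transposed terms in [4], and to both in [5]. Niu, Wang and Lu [6] added relaxation factors, which were developed further in [7, 8, 9]. Long, Cui, Huang and Wu [1] treated Equation (1). Once its auxiliary sequences are eliminated, their RGI algorithm reads

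$$
Y(k+1)=Y(k)+\mu\,\Delta\mathcal L^*\big(M-\mathcal LY(k)\big), \tag{2}
$$

where $\Delta$ multiplies the $l$th unknown by $\delta_l=\omega_l(1-\omega_l)/4$. A common factor can be moved into $\mu$, so we allow arbitrary $\delta_l>0$ and call them the relaxation factors.

For a uniquely solvable system, Theorem 4.1 of [1] gives the convergence condition $0<\mu<2/\|Q\Delta^{1/2}\|_2^2$, where $Q$ is a Kronecker matrix built from real representations. This condition is sufficient. It is also stated there to be necessary, but the exact threshold is $2/\|\mathcal L\Delta^{1/2}\|_2^2$, which can be larger (Lemma 2.1 and Example 5.1). With the best $\mu$, iteration (2) reduces the error by a factor $\varepsilon$ in $O(\kappa(\Delta)^2\log(1/\varepsilon))$ steps, where $\kappa(\Delta)$ is the condition number of $\mathcal L\Delta^{1/2}$. The choice of the relaxation factors is left open in [1].

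Conjugate gradients lower the count to $O(\kappa(\Delta)\log(1/\varepsilon))$ [10]. For general linear systems, this order is optimal among methods that only multiply by the matrix and its transpose [11]. It is therefore natural to look for further gains in the structure of (1). Preconditioners of low Kronecker rank [12] use this structure, but their quality depends on how well the operator or its inverse can be approximated in that form.

Randomized methods can replace the largest singular value by a mean. Accelerated coordinate descent [13] gives the root mean square. Dereziński and Sidford [14] obtain means of any order greater than $1/2$ and also remove leading singular values. Their bound is for dense matrices, and it carries a factor $n^4$ when applied to the vectorized form of (1).

We obtain an averaged bound deterministically, at the cost per step of RGI up to a constant. The contributions are as follows.

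- We construct a relaxation operator $\mathcal R$ that is within a factor two of $(\mathcal L^*\mathcal L+\tau\Delta^{-1})^{-1}$. Here $\sqrt\tau$ need only be a constant multiple of a tail mean of the singular values of $\mathcal L\Delta^{1/2}$ (Definition 2.1). With $\mathcal R$ in place of $\Delta$, every $\mu\in(0,2]$ gives convergence, and $\kappa(\Delta)$ is replaced by an averaged condition number $\bar\kappa(\Delta)\le\kappa(\Delta)$ (Theorem 4.1).
- For fixed $p$ and $q$, applying $\mathcal R$ costs a constant number of $n\times n$ matrix products, however large $\|\mathcal L\|_2$ is (Theorem 4.2).
- Under a mild rank condition, explicit relaxation factors and conjugate gradient acceleration give $O((1+\inf_\Delta\bar\kappa(\Delta))\log(2/\varepsilon))$ steps (Corollary 4.1). Up to a constant, this never exceeds the classical conjugate gradient bound with the best relaxation factors. The actual number of steps can be smaller by a factor of order $n/\log n$ (Example 5.2).

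Compared with [14], the factor $n^4$ falls to $n^3$, but our mean must have order greater than one. Thus neither result contains the other.

Several of our tools are borrowed. Recursive Chebyshev preconditioning appears in Axelsson and Vassilevski [15]. A chain of increasingly shifted systems that ends in a direct solve is used in [14], where the levels are random sketches. Evaluating single entries of a triple matrix product from a stored partial product is used in [16]. Hyperbolic crosses are familiar from sparse grids [17], and Corollary 4.1 adapts the equilibration argument of van der Sluis [18]. The new observation is that the large part of $\mathcal L$ lies on a hyperbolic cross which can be read off from the coefficient matrices, even when the terms of (1) partly cancel.

Section 2 contains the lemmas and Section 3 the algorithm. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes.

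## 2. Preliminaries

We use the following notation.

- Tuples of complex matrices carry the real inner product $\langle Y,W\rangle=\sum_l\operatorname{Re}\operatorname{tr}(Y_l^HW_l)$, with norm $\|\cdot\|$. Adjoints and the semidefinite order $\preceq$ refer to it, and $\|\cdot\|_2$ is the operator norm.
- $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, continued by zeros, and $\sigma_+$ is the smallest positive one. Those of $\mathcal L$ are taken over $\mathbb R$. Those of complex matrices are taken over $\mathbb C$.
- $\gamma\in(2,3]$ is a number such that matrices of order $n$ can be multiplied in $O(n^\gamma)$ operations. We fix $\theta\in(0,\gamma-2)$. Ordinary multiplication has $\gamma=3$ and allows every $\theta<1$.
- $g=4p$, $\nu=\lfloor\log_2n\rfloor$ and $K=\lceil n/\log_2n\rceil$.

Arithmetic is exact. Constants in $O(\cdot)$ depend only on $p$, $q$, $\theta$ and the multiplication algorithm. We use Weyl's inequality $\sigma_{a+b-1}(S+T)\le\sigma_a(S)+\sigma_b(T)$.

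**Definition 2.1.** The tail mean and the averaged condition number are

$$
\bar\sigma(\mathcal L)=\max_{K\le k\le n^2}\Big(\frac k{n^2}\Big)^\theta\sigma_k(\mathcal L),\qquad
\bar\kappa(\Delta)=\frac{\bar\sigma(\mathcal L\Delta^{1/2})}{\sigma_+(\mathcal L\Delta^{1/2})}.
$$

This is a variant of the averaged condition number in [14]. Since the singular values decrease,

$$
\bar\sigma(\mathcal L)\le\sigma_K(\mathcal L)\le\|\mathcal L\|_2,\qquad
\bar\sigma(\mathcal L)\le\Big(\frac1{n^2}\sum_k\sigma_k(\mathcal L)^{1/\theta}\Big)^\theta . \tag{3}
$$

In particular, $\bar\kappa(\Delta)\le\kappa(\Delta):=\sigma_1(\mathcal L\Delta^{1/2})/\sigma_+(\mathcal L\Delta^{1/2})$.

**Definition 2.2.** For $1\le\alpha\le n$, put $\ell(\alpha)=\lfloor\log_2\lceil\alpha/g\rceil\rfloor$. For $0\le h\le2\nu$, the hyperbolic cross of depth $h$ is

$$
\Omega_h=\{(\alpha,\beta)\in\{1,\dots,n\}^2:\ \ell(\alpha)+\ell(\beta)\le2\nu-h\}.
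$$

These sets are symmetric and decrease with $h$. Since $0\le\ell(\alpha)\le\nu$, the set $\Omega_0$ contains all pairs.

The first lemma is the standard analysis of Richardson's iteration. Throughout, $Y^*$ is a least squares solution of (1), and

$$
e(k)=\mathcal L\big(Y(k)-Y^*\big).
$$

If (1) is solvable, $-e(k)$ is the residual. If $\mathcal L$ is injective, then $\|Y(k)-Y^*\|\le\|e(k)\|/\sigma_+(\mathcal L)$.

**Lemma 2.1.** *Let $\mathcal R$ be self-adjoint and positive definite. The iteration*

$$
Y(k+1)=Y(k)+\mu\,\mathcal R\mathcal L^*\big(M-\mathcal LY(k)\big) \tag{4}
$$

*converges to a least squares solution for every $Y(0)$ if and only if $0<\mu<2/\lambda_{\max}(\mathcal L\mathcal R\mathcal L^*)$.*

*Proof.* The normal equations $\mathcal L^*M=\mathcal L^*\mathcal LY^*$ give

$$
e(k+1)=(I-\mu\mathcal L\mathcal R\mathcal L^*)e(k). \tag{5}
$$

The vector $e(0)$ is an arbitrary element of the range of $\mathcal L$, and $\mathcal L\mathcal R\mathcal L^*$ is positive definite on that range. So the condition on $\mu$ is equivalent to $e(k)\to0$ for every $Y(0)$, and hence it is necessary. When it holds, the increments $-\mu\mathcal R\mathcal L^*e(k)$ decay geometrically. Then $Y(k)$ has a limit $Y$, and $\mathcal LY=\mathcal LY^*$. ∎

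The next lemma shows that the terms of (1) can cancel only to a limited extent.

**Lemma 2.2.** *Let $(X,Z)$ be one of the pairs $(A_{il},B_{il})$, $(C_{il},D_{il})$, $(E_{il},F_{il})$, $(G_{il},H_{il})$. For all positive integers $a,b$ with $ab\ge2$,*

$$
\sigma_a(X)\,\sigma_b(Z)\le\sigma_{\lceil ab/6\rceil}(\mathcal L).
$$

*Proof.* First consider a complex linear operator $\mathcal K(Y)=AYB+EY^TF$, with singular values taken over $\mathbb C$. We claim that

$$
\sigma_{(a-b)b}(\mathcal K)\ge\sigma_a(A)\sigma_b(B)\qquad(a>b\ge1). \tag{6}
$$

We may assume that the right side is positive. Let the columns of $V$ be the first $b$ left singular vectors of $B$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $E\overline V$. For $Y=WV^H$ we have $\|Y\|=\|W\|$ and $\Pi EY^TF=\Pi E\overline VW^TF=0$. Hence

$$
\|\mathcal K(Y)\|\ge\|\Pi AWV^HB\|\ge\sigma_b(B)\|\Pi AW\|.
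$$

The matrix $A-\Pi A$ has rank at most $b$, so $\sigma_{a-b}(\Pi A)\ge\sigma_a(A)$. Take each of the $b$ columns of $W$ in the span of the first $a-b$ right singular vectors of $\Pi A$. These matrices form a space of dimension $(a-b)b$ on which $\|\Pi AW\|\ge\sigma_a(A)\|W\|$. The max-min principle gives (6).

Now let $a\ge b$ and $a\ge2$, and put $b'=\min(b,\lfloor a/2\rfloor)$. Then $a-b'\ge a/2$ and $b/3\le b'\le b$. Applying (6) to $(a,b')$ gives

$$
\sigma_a(A)\sigma_b(B)\le\sigma_{\lceil ab/6\rceil}(\mathcal K). \tag{7}
$$

For $b>a$, apply this to $Y\mapsto\mathcal K(Y^T)^T=B^TYA^T+F^TY^TE^T$, which has the same singular values as $\mathcal K$. Thus (7) holds whenever $ab\ge2$. Applying it to $Y\mapsto\mathcal K(Y^T)$ gives the same bound for $(E,F)$.

The $(i,l)$ block of $\mathcal L$ is $\mathcal L_{il}(Y)=\mathcal K_1(Y)+\mathcal K_2(\overline Y)$, where

$$
\mathcal K_1(Y)=A_{il}YB_{il}+E_{il}Y^TF_{il},\qquad \mathcal K_2(Y)=C_{il}YD_{il}+G_{il}Y^TH_{il}.
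$$

The operator $\mathcal L'_{il}(Y)=-\mathrm i\,\mathcal L_{il}(\mathrm iY)=\mathcal K_1(Y)-\mathcal K_2(\overline Y)$ has the same singular values as $\mathcal L_{il}$. By Weyl's inequality,

$$
\sigma_{2k-1}\big(\tfrac12(\mathcal L_{il}\pm\mathcal L'_{il})\big)\le\sigma_k(\mathcal L_{il})\le\sigma_k(\mathcal L).
$$

Each complex singular value occurs twice over $\mathbb R$. So the left side is the $k$th complex singular value of $\mathcal K_1$ or $\mathcal K_2$, according to the sign. Together with (7), this proves the lemma. ∎

**Lemma 2.3.** *Let $0\le h\le2\nu$.*

*(a) $\Omega_h$ is a disjoint union of at most $h+1$ rectangles, each with at most $4g^22^{-h}n^2$ elements.*

*(b) Its complement is a disjoint union of at most $h$ rectangles. For each of them there are integers $1\le a,b\le n$ with $ab\ge2^{2\nu-h+1}$ such that all its elements satisfy $\alpha>g(a-1)$ and $\beta>g(b-1)$.*

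*(c) If $P,W,Q$ have at most $n$ rows and columns and $W$ is supported in $\Omega_h$, then the entries of $PWQ$ in $\Omega_h$ can be computed in $O\big((h+1)2^{-(\gamma-2)h}n^\gamma+n^2\big)$ operations.*

*Proof.* Fewer than $g2^{u+1}$ indices satisfy $\ell(\alpha)\le u$. Also, $\ell(\alpha)\ge u$ implies $\alpha>g(2^u-1)$.

The rows with $\ell(\alpha)\le\nu-h$ lie entirely in $\Omega_h$ and form one rectangle with at most $2g2^{-h}n^2$ elements. The other rows form at most $h$ strips $\ell(\alpha)=u$, with $\max(0,\nu-h+1)\le u\le\nu$. In such a strip, $\Omega_h$ is given by $\ell(\beta)\le2\nu-h-u$ and has at most $4g^22^{2\nu-h}$ elements. This proves (a).

The rest of the strip is given by $\ell(\beta)\ge v$, where $v=\max(0,2\nu-h-u+1)\le\nu$. Taking $a=2^u$ and $b=2^v$ proves (b).

For (c), pad the matrices with zeros to order $n$. Compute $WQ$ by multiplying each rectangle of $W$ from (a) by the matching rows of $Q$ and adding the results into a zero matrix. Then compute each rectangle of the output from the matching rows of $P$ and columns of $WQ$.

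For an $x\times y$ rectangle, both products have dimensions $x,y,n$ in some order. Cut them into square blocks of order $z=\min(x,y)\ge xy/n$. The cost is

$$
O(xyn\,z^{\gamma-3})=O\big(n^\gamma(xy/n^2)^{\gamma-2}\big).
$$

Summing over the rectangles in (a) gives the result. ∎

## 3. The multilevel relaxed gradient based iterative algorithm

We first rotate the unknowns so that the entries on which $\mathcal L$ acts strongly lie in a small hyperbolic cross. The algorithm then works on the small crosses often and on the large ones rarely.

The unknown $Y_l$ occurs in $g$ terms of (1). Each of them has norm $\|X_tY_lZ_t\|$, where $(X_t,Z_t)$, $t=1,\dots,g$, runs through

$$
(A_{il},B_{il}),\quad(\overline{C_{il}},\overline{D_{il}}),\quad(F_{il}^T,E_{il}^T),\quad(H_{il}^H,G_{il}^H),\qquad i=1,\dots,p.
$$

Define

$$
\eta_l=\max_t\ \max_{\substack{1\le a,b\le n\\ ab\ge6K}}\Big(\frac{ab}{n^2}\Big)^\theta\sigma_a(X_t)\sigma_b(Z_t),\qquad
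\eta=\max_l\sqrt{\delta_l}\,\eta_l, \tag{8}
$$

where an empty maximum is zero.

List the first right singular vectors of $X_1,\dots,X_g$, then the second ones, and so on. Let $U_l$ be the unitary factor in a QR factorization of the square matrix formed by the first $r_l$ vectors of this list. Construct $V_l$ in the same way from the left singular vectors of the $Z_t$.

A column of $U_l$ with index greater than $g(a-1)$ is orthogonal to the first $a-1$ right singular vectors of every $X_t$, and similarly for $V_l$. Therefore, if $W$ is supported on the entries with $\alpha>g(a-1)$ and $\beta>g(b-1)$, then

$$
\|X_tU_lWV_l^HZ_t\|\le\sigma_a(X_t)\sigma_b(Z_t)\|W\|. \tag{9}
$$

Put $(\mathcal SW)_l=\sqrt{\delta_l}\,U_lW_lV_l^H$ and $\widehat{\mathcal L}=\mathcal L\mathcal S$. Then $\mathcal S\mathcal S^*=\Delta$, and $\widehat{\mathcal L}$ again has the form (1).

Next we fix the constants

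$$
d=\Big\lceil\frac6{\gamma-2-\theta}\Big\rceil,\qquad\rho=2\cdot4^{\theta d},\qquad N=\lceil6\cdot2^{\theta d}\rceil,
$$

and choose a shift $\tau$ with

$$
\tau>0,\qquad\tau\ge32pqd\,\eta^2. \tag{10}
$$

Let $J$ be the largest $j\ge0$ with $2^{2\nu-jd+1}\ge6K$, or $J=0$ if there is none. For $0\le j\le J$, let $\mathcal V_j$ be the space of tuples whose components are all supported in $\Omega_{jd}$, and let $\Pi_j$ be the orthogonal projector onto it. Thus $\mathcal V_0$ is the whole space. Set

$$
\tau_j=\rho^j\tau,\qquad\mathcal G_j=\Pi_j\widehat{\mathcal L}^*\widehat{\mathcal L}\big|_{\mathcal V_j}+\tau_jI.
$$

With $T_N$ the Chebyshev polynomial, define a polynomial $f$ of degree $N-1$ by

$$
xf(x)=\frac34\left(1-T_N\Big(\frac{18\rho+1-12\rho x}{18\rho-1}\Big)\Big/T_N\Big(\frac{18\rho+1}{18\rho-1}\Big)\right).
$$

Start from $\mathcal B_J=\mathcal G_J^{-1}$. For $j=J-1,\dots,0$, split $\mathcal V_j$ into $\mathcal V_{j+1}$ and its orthogonal complement, and put

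$$
\mathcal C_j=\mathcal B_{j+1}\oplus\tau_{j+1}^{-1}I,\qquad\mathcal B_j=f(\mathcal C_j\mathcal G_j)\,\mathcal C_j. \tag{11}
$$

The relaxation operator is $\mathcal R=\mathcal S\mathcal B_0\mathcal S^*$. Only $\mathcal B_J$ is stored as a matrix. The other $\mathcal B_j$ are applied recursively by Horner's rule.

> **Algorithm 1 (multilevel RGI, or MRGI).**
>
> **Step 1.** Choose the factors $\delta_l>0$, a step size $\mu$ and $Y(0)$. Compute $\eta$ and the matrices $U_l,V_l$. Choose $\tau$ satisfying (10).
>
> **Step 2.** Form the coefficients of $\widehat{\mathcal L}$ and $\widehat{\mathcal L}^*\widehat{\mathcal L}$, and invert $\mathcal G_J$. Put $k=0$.
>
> **Step 3.** Compute $W=\mathcal L^*(M-\mathcal LY(k))$. Stop if $\|W\|$ is below the tolerance.
>
> **Step 4.** Compute $\mathcal RW$ by (11) and put $Y(k+1)=Y(k)+\mu\mathcal RW$. Increase $k$ and repeat from Step 3.

The *accelerated MRGI algorithm* uses the same $\mathcal R$ as the preconditioner in conjugate gradients for $\mathcal L^*\mathcal LY=\mathcal L^*M$. It needs no step size.

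## 4. Convergence analysis of the MRGI algorithm

We first prove the convergence condition and the rate. We then bound the cost of a step and choose the relaxation factors.

**Theorem 4.1.** *Let $\delta_1,\dots,\delta_q>0$, let $\tau$ satisfy (10), and put*

$$
\chi=2\left(1+\frac{\tau}{\sigma_+(\mathcal L\Delta^{1/2})^2}\right).
$$

*The following statements hold whether or not (1) is solvable.*

*(i) $\mathcal R$ is self-adjoint, and*

$$
\tfrac12(\mathcal L^*\mathcal L+\tau\Delta^{-1})^{-1}\preceq\mathcal R\preceq(\mathcal L^*\mathcal L+\tau\Delta^{-1})^{-1}.
$$

*(ii) The MRGI iterates converge to a least squares solution for every $Y(0)$ if and only if $0<\mu<2/\lambda_{\max}(\mathcal L\mathcal R\mathcal L^*)$. This interval contains $(0,2]$.*

*(iii) For $\mu=1$ we have $\|e(k)\|\le(1-1/\chi)^k\|e(0)\|$. The accelerated algorithm satisfies*

$$
\|e(k)\|\le2\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^k\|e(0)\|. \tag{12}
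$$

*(iv) $\eta\le6\,\bar\sigma(\mathcal L\Delta^{1/2})$. Consequently, if $\eta>0$ and $\tau=32pqd\,\eta^2$, then*

$$
\chi\le2+2304\,pqd\,\bar\kappa(\Delta)^2.
$$

*If $\eta=0$, every $\tau>0$ is admissible, so $\chi$ can be made arbitrarily close to $2$.*

*Proof.* We first show that, for $1\le j\le J$,

$$
\|\widehat{\mathcal L}W\|^2\le\tau_j\|W\|^2\qquad\text{whenever }W\perp\mathcal V_j. \tag{13}
$$

Put $h=jd$ and split each $W_l$ into at most $h$ orthogonal pieces by Lemma 2.3(b). The integers $a,b$ of a piece satisfy $ab\ge2^{2\nu-h+1}\ge6K$. Since $n<2^{\nu+1}$, they also satisfy $n^2/(ab)\le2^{h+1}$. By (8) and (9), each term of $\widehat{\mathcal L}$ has norm at most $\eta2^{\theta(h+1)}$ on that piece.

By the Cauchy–Schwarz inequality, each term therefore maps $W_l$ to a matrix of norm at most $\sqrt h\,\eta2^{\theta(h+1)}\|W_l\|$. There are $p$ equations, each with four terms for each of the $q$ unknowns. Using $\theta<1$ and $2j\le2^j$, we get

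$$
\|\widehat{\mathcal L}W\|^2\le16pq\,h\,\eta^24^{\theta(h+1)}\|W\|^2\le32pqd\,\eta^2\,2^j4^{\theta jd}\|W\|^2\le\tau_j\|W\|^2.
$$

This is (13).

Next we compare consecutive levels. For $j<J$, let $\mathcal D_j=\mathcal G_{j+1}\oplus\tau_{j+1}I$ on $\mathcal V_j$. Write $y\in\mathcal V_j$ as $x+w$, with $x\in\mathcal V_{j+1}$ and $w\perp\mathcal V_{j+1}$. Then

$$
\langle\mathcal G_jy,y\rangle=\|\widehat{\mathcal L}y\|^2+\tau_j\|y\|^2,\qquad
\langle\mathcal D_jy,y\rangle=\|\widehat{\mathcal L}x\|^2+\tau_{j+1}\|y\|^2.
$$

Applying (13) to $w$ gives

$$
\|\widehat{\mathcal L}y\|^2\le2\|\widehat{\mathcal L}x\|^2+2\tau_{j+1}\|y\|^2,\qquad
\|\widehat{\mathcal L}x\|^2\le2\|\widehat{\mathcal L}y\|^2+2\tau_{j+1}\|y\|^2.
$$

Since $\tau_{j+1}=\rho\tau_j\ge\tau_j$, it follows that

$$
\frac1{3\rho}\mathcal D_j\preceq\mathcal G_j\preceq3\mathcal D_j. \tag{14}
$$

We now prove by downward induction that $\mathcal B_j$ is self-adjoint and

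$$
\tfrac12\mathcal G_j^{-1}\preceq\mathcal B_j\preceq\mathcal G_j^{-1}. \tag{15}
$$

This is clear for $j=J$. If it holds for $j+1$, then $\mathcal D_j\preceq\mathcal C_j^{-1}\preceq2\mathcal D_j$. By (14), the self-adjoint operator $\mathcal T=\mathcal G_j^{1/2}\mathcal C_j\mathcal G_j^{1/2}$ has its spectrum in $[1/(6\rho),3]$.

On this interval, the Chebyshev polynomial in the numerator of the definition of $f$ has modulus at most one. The denominator is at least $3$, because $T_N(z)\ge1+N^2(z-1)$ for $z\ge1$ and $N^2\ge18\rho$. Hence $1/2\le xf(x)\le1$ on the spectrum of $\mathcal T$. By (11),

$$
\mathcal G_j^{1/2}\mathcal B_j\mathcal G_j^{1/2}=\mathcal Tf(\mathcal T),
$$

which proves (15). The case $j=0$ gives (i), because $\mathcal S\mathcal G_0^{-1}\mathcal S^*=(\mathcal L^*\mathcal L+\tau\Delta^{-1})^{-1}$.

On the range of $\mathcal L$, the eigenvalues of $\mathcal L(\mathcal L^*\mathcal L+\tau\Delta^{-1})^{-1}\mathcal L^*$ are $\sigma^2/(\sigma^2+\tau)$, where $\sigma$ runs through the positive singular values of $\mathcal L\Delta^{1/2}$. By (i), the spectrum of $\mathcal L\mathcal R\mathcal L^*$ on that range lies in $[1/\chi,1)$. Lemma 2.1 now gives (ii), and (5) gives the first bound in (iii).

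The $k$th conjugate gradient iterate minimizes $\|e(k)\|=\|\pi(\mathcal L\mathcal R\mathcal L^*)e(0)\|$ over polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. The scaled Chebyshev polynomial for $[1/\chi,1]$ has modulus at most $2((\sqrt\chi-1)/(\sqrt\chi+1))^k$ there. Both facts are standard [10], and together they give (12).

Finally, let $1\le a,b\le n$ with $ab\ge6K$, and put $k=\lceil ab/6\rceil$. Then $K\le k\le n^2$. Lemma 2.2, applied to $\mathcal L\Delta^{1/2}$, gives

$$
\sqrt{\delta_l}\Big(\frac{ab}{n^2}\Big)^\theta\sigma_a(X_t)\sigma_b(Z_t)\le6^\theta\Big(\frac k{n^2}\Big)^\theta\sigma_k(\mathcal L\Delta^{1/2})\le6\,\bar\sigma(\mathcal L\Delta^{1/2}).
$$

This bounds $\eta$. Substitution in the definition of $\chi$ completes the proof of (iv). ∎

The deeper levels of (11) are visited many times. The next theorem shows that their total cost is bounded by a convergent series.

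**Theorem 4.2.** *Steps 1 and 2 of Algorithm 1 require $8pq$ singular value decompositions and $2q$ QR factorizations of matrices of size at most $n$, and $O(n^\gamma)$ further operations. Each step of the MRGI algorithm, plain or accelerated, requires $O(n^\gamma)$ operations.*

*Proof.* Each term of $\widehat{\mathcal L}$ has the form $W\mapsto P\varphi(W)Q$, where $\varphi$ is the identity, conjugation, transposition or conjugate transposition. Its adjoint is $R\mapsto\varphi(P^HRQ^H)$. So each block of $\widehat{\mathcal L}^*\widehat{\mathcal L}$ is a sum of $16p$ maps

$$
W\mapsto\varphi\big((P^HP')\,\varphi'(W)\,(Q'Q^H)\big). \tag{16}
$$

All the products $P^HP'$ and $Q'Q^H$ are formed once, in $O(n^\gamma)$ operations. The numbers (8) take $O(n^2)$ operations.

The definition of $J$ gives

$$
2^{-Jd}n^2\le12\cdot2^dK,\qquad2^{Jd}\le n^2/K\le n\log_2n. \tag{17}
$$

By Lemma 2.3(a), $\dim\mathcal V_J=O(K\log n)=O(n)$. By (16), each entry of the real matrix of $\mathcal G_J$ costs $O(1)$ operations. This matrix is positive definite, so recursive block elimination inverts it in $O(n^\gamma)$ operations [19]. This proves the first statement. It also shows that applying $\mathcal B_J$ costs $O(n^2)$.

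Since $\Omega_{jd}$ is symmetric, all four maps $\varphi$ preserve the property of being supported in it. By (16) and Lemma 2.3(c), applying $\mathcal G_j$ costs $O(w_j)$, where

$$
w_j=(jd+1)2^{-(\gamma-2)jd}n^\gamma+n^2.
$$

One application of $\mathcal B_j$ uses $N$ applications of $\mathcal B_{j+1}$, $N-1$ applications of $\mathcal G_j$, and $O(n^2)$ other operations. So applying $\mathcal B_0$ costs $O\big(\sum_{j=0}^JN^jw_j\big)$.

The choice of $d$ gives $N\le2^{\theta d+3}\le2^{(\gamma-2)d-3}$. Using (17), we obtain

$$
\sum_{j=0}^JN^jw_j\le n^\gamma\sum_{j\ge0}(jd+1)8^{-j}+2n^2(n\log_2n)^{\gamma-2-3/d}=O(n^\gamma).
$$

The rest of a step consists of a bounded number of applications of $\mathcal S$, $\mathcal L$ and their adjoints, and of vector operations. ∎

**Remark 4.1.** The choice $\mu=1$ and the shift (10) use only the singular values of the coefficient matrices. No singular value of $\mathcal L$ has to be computed. This avoids the high-dimensional norm computation discussed in Remark 4.1 of [1].

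The numbers $\eta_l$ also determine relaxation factors that are optimal for our bound, up to a constant.

**Corollary 4.1.** *Suppose that $\eta_l>0$ for every $l$. This holds, in particular, if (1) has a unique solution and $r_ls_l\ge24pK$ for every $l$. Choose*

$$
\delta_l=\eta_l^{-2},\qquad\tau=32pqd,
$$

*and let $\bar\kappa_*=\inf_\Delta\bar\kappa(\Delta)$, the infimum being over all positive relaxation factors. Then $\chi\le2+2304\,pqd\,\bar\kappa_*^2$. For $0<\varepsilon<1$, the accelerated MRGI algorithm attains $\|e(k)\|\le\varepsilon\|e(0)\|$ in*

$$
O\big(n^\gamma(1+\bar\kappa_*)\log(2/\varepsilon)\big)
$$

*operations, in addition to the factorizations listed in Theorem 4.2.*

*Proof.* Let $\Delta_0$ denote the stated choice. It has $\eta=1$, so (10) holds. For any $\Delta$, Theorem 4.1(iv) says that $\Delta\preceq36\,\bar\sigma(\mathcal L\Delta^{1/2})^2\Delta_0$. Comparing the smallest eigenvalues of $\mathcal L\Delta\mathcal L^*$ and $\mathcal L\Delta_0\mathcal L^*$ on the range of $\mathcal L$ gives

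$$
\frac1{\sigma_+(\mathcal L\Delta_0^{1/2})}\le6\,\bar\kappa(\Delta).
$$

Taking the infimum proves the bound on $\chi$. By (12), $\lceil\frac12\sqrt\chi\,\ln(2/\varepsilon)\rceil$ steps suffice, and Theorem 4.2 gives their cost.

It remains to check the sufficient condition for $\eta_l>0$. If $\eta_l=0$, then $\operatorname{rank}X_t\cdot\operatorname{rank}Z_t<6K$ for every $t$. Each of the $4p$ terms containing $Y_l$ then has real rank less than $12K$. If $\mathcal L$ is injective, this forces $2r_ls_l<48pK$. ∎

## 5. Examples

The examples are evaluated exactly, and all have $p=q=1$.

**Example 5.1.** For $t>0$, consider the $1\times1$ equation $(1+t)Y-tY^T=M$. Here $\mathcal L$ is the identity, so (2) converges for all initial values exactly when $0<\mu<2/\delta_1$.

The matrix $Q$ of [1, Equation (45)] acts on all real $2\times2$ matrices, not only on real representations of complex numbers. It represents the map

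$$
X\mapsto(1+t)X-tSX^TS,\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

The matrix $\operatorname{diag}(1,-1)$ is an eigenvector with eigenvalue $1+2t$. So the condition in [1, Theorem 4.1] requires $\mu<2/(\delta_1(1+2t)^2)$, and it is not necessary. The same example shows that $a=b=1$ must be excluded in Lemma 2.2.

**Example 5.2.** Let $n$ be large and $m=\lfloor(K-1)/2\rfloor$. Let $\lambda_1,\dots,\lambda_m$ be the extremal points of $T_{m-1}$, mapped affinely onto $[9,9m^2]$, and put $c_a=\sqrt{\lambda_a}-1\ge2$. Consider

$$
Y+C\overline YD=M, \tag{18}
$$

with $C=\operatorname{diag}(c_1,\dots,c_m,0,\dots,0)$ and $D=\operatorname{diag}(1,0,\dots,0)$ of order $n$.

For $a\le m$, the operator multiplies the real part of the entry $(a,1)$ by $c_a+1$ and its imaginary part by $c_a-1$. It fixes all other entries. Hence $\sigma_+=\sigma_K=1$. With $\delta_1=1$ we have $\eta=1$, and $\tau=32d$ gives $\chi=2+64d$. So MRGI needs $O(\log(2/\varepsilon))$ steps, independently of $n$.

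Now consider any method that starts from zero and whose $k$th iterate lies in

$$
\operatorname{span}_{\mathbb R}\{(\mathcal L^*\mathcal L)^j\mathcal L^*M:0\le j<k\}.
$$

This class contains (2) with arbitrary, even varying, parameters. It also contains its momentum variants and conjugate gradients on the normal equations. The residual is $\pi(\mathcal L\mathcal L^*)M$, where $\deg\pi\le k$ and $\pi(0)=1$.

Let $v_a$ be the value at zero of the $a$th Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_m$. These values alternate in sign along the nodes, so interpolating the Chebyshev polynomial gives

$$
\Lambda:=\sum_a|v_a|=T_{m-1}\Big(\frac{m^2+1}{m^2-1}\Big)=\cosh\Big((m-1)\ln\frac{m+1}{m-1}\Big)\le\cosh2<4.
$$

Let $M$ have the entries $|v_a|^{1/2}$ in the positions $(a,1)$, $a\le m$, and zeros elsewhere. For $k<m$ we have $1=\sum_av_a\pi(\lambda_a)$. The Cauchy–Schwarz inequality then gives

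$$
\frac{\|\pi(\mathcal L\mathcal L^*)M\|^2}{\|M\|^2}=\frac1\Lambda\sum_a|v_a|\pi(\lambda_a)^2\ge\frac1{\Lambda^2}>\frac1{16}.
$$

Every such method therefore needs at least $m=\Omega(n/\log n)$ steps to reduce the residual by a factor of four.

**Example 5.3.** The large singular values need not come from a term of low rank. Let $\gamma=3$, $1/2<\theta<1$ and $n\ge6$. In (18), take

$$
C=D=\sqrt2\,\operatorname{diag}\big((n/a)^\theta\big)_{a=1}^n.
$$

The singular values of $\mathcal L$ are $2(n^2/(ab))^\theta\pm1$ for $1\le a,b\le n$. Thus $\sigma_+=1$, and

$$
\sigma_1\ge2n^{2\theta},\qquad\sigma_n\ge2n^\theta,\qquad\Big(\frac1{n^2}\sum_k\sigma_k^2\Big)^{1/2}\ge2n^{2\theta-1}.
$$

So the usual condition number, the one left after removing $K-1$ leading singular values, and the root mean square one all grow as powers of $n$. On the other hand, $\delta_1=1$ gives $\eta=2$. With $\tau=128d$ we get $\chi=2+256d$, independently of $n$.

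Examples 5.2 and 5.3 are diagonal only to simplify the calculation. Unitary changes of basis in the unknown and in the equation give dense systems with the same bounds.

## 6. Concluding remarks

For a fixed number of equations and unknowns, multilevel relaxation removes the largest singular value from both the choice of step size and the convergence rate of the RGI algorithm. A tail mean takes its place in the rate, and the cost of a step remains $O(n^\gamma)$. When all $\eta_l$ are positive, the factors $\delta_l=\eta_l^{-2}$ optimize the resulting bound up to a constant.

These results are operation counts in exact arithmetic. The constants are large and have not been optimized, and we have not studied rounding errors or measured running times. It also remains open whether the restriction $\theta<\gamma-2$ can be weakened. It comes from the long thin rectangles of the hyperbolic cross.
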